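\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}

\title{Steepest descent under Ricci curvature bounds:\\ arbitrary trajectories and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a complete manifold of nonnegative sectional curvature $K$, the steepest descent method with Armijo's rule converges for quasi-convex multicriteria problems, provided that some point is at least as good as every iterate. We prove that in every dimension $n\geq3$ this fails under positive Ricci curvature, even for one convex objective. It fails already under the condition $K(X,Y)+\mu K(X,Z)>0$ on orthonormal triples, however small $\mu>0$ is. The cause is a flexibility theorem. After a uniformly small change of the metric and of the objectives, which lowers neither this curvature quantity nor the Hessians by more than a prescribed amount, the steepest descent steps go in any directions compatible with convexity along the steps. In particular, with positive Ricci curvature, the gradient method with prescribed steplengths can climb a smooth convex Lipschitz function to $+\infty$.
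\end{abstract}
{\bf Key words:} Steepest descent, Multicriteria optimization, Armijo's rule, Quasi-convexity, Ricci curvature, Riemannian manifolds.

\section{Introduction}
Let $M$ be a complete Riemannian manifold and $F:M\to\R^m$. For the problem
\begin{equation}\label{eq:prob}
\min_{p\in M}F(p),
\end{equation}
the steepest descent method computes $p^{k+1}=\exp_{p^k}(t_kv^k)$, where $v^k$ is the steepest descent direction and $t_k$ is usually given by Armijo's rule. In Euclidean space the multicriteria method is due to Fliege and Svaiter \cite{FS}, and convergence of the whole sequence under convexity assumptions was obtained in \cite{Bur,KM,GS}. On manifolds of nonnegative sectional curvature the scalar case was treated in \cite{CLO,PQO}, and the quasi-convex multicriteria case by Bento, Ferreira and Oliveira \cite{BFO}, who asked whether the restriction on the curvature is needed.

Ferreira, Louzeiro and Prudente \cite{FLP} later showed that any lower bound on the sectional curvature is enough. In \cite{LWWY,WWL} no bound is imposed, but the sequence is assumed to have an accumulation point, near which a bound is automatic. The theory of the subgradient method also relies on lower sectional bounds \cite{FO,ZS,BCLM}. On the other hand, in much of comparison geometry a lower bound on the Ricci curvature does the work of a sectional one; volume comparison and the splitting theorem are examples. It is thus natural to ask which curvature the method really depends on. We know of no earlier convergence or divergence result for it under a Ricci bound.

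In this paper we show that the method depends on the sectional curvature itself, and that no averaging is allowed. For $\mu\in(0,1]$ let $\kappa_\mu$ be the minimum of
\[
K(X,Y)+\mu K(X,Z)
\]
over the orthonormal triples at a point. Positivity of $\kappa_\mu$ implies positive Ricci curvature, and for $\mu=0$ the condition $\kappa_\mu\geq0$ would be the hypothesis of \cite{BFO}.

Our main result, Theorem~\ref{th:main}, holds on every complete manifold of dimension $n\geq3$. For $m=1$ it says that essentially any geodesic polygon without accumulation points becomes a steepest descent trajectory after a $C^0$-small change of the metric and a $C^1$-small change of the objective. The loss in $\kappa_\mu$, in the Ricci tensor and in the Hessian is arbitrarily small. For $1<m<n$ there is one constraint on the directions of the steps, and it is forced by convexity. We deduce that, for every $n\geq3$ and $\mu\in(0,1]$, each of the following occurs for smooth data on a complete manifold diffeomorphic to $\R^n$.
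\begin{itemize}
\item[a)] With $\kappa_\mu>0$, the gradient method with any given nonsummable steplengths drives a convex Lipschitz function with a unique minimizer to $+\infty$ (Theorem~\ref{th:up}).
\item[b)] With $\kappa_\mu>0$ and any Armijo parameter, the method diverges for a quasi-convex function whose only critical point is its minimizer, and the values do not approach the minimum (Theorem~\ref{th:qc}).
\item[c)] With $\kappa_\mu$ and the Ricci curvature bounded below and any Armijo parameter, it diverges for a convex function that has minimizers (Theorem~\ref{th:hyp}).
\item[d)] With $\kappa_\mu>0$ and any sufficiently small Armijo parameter, it diverges for a convex function that has minimizers (Theorem~\ref{th:cvx}).
\end{itemize}
Hence the question in \cite{BFO} has a negative answer even under positive Ricci curvature, and the convergence theorems of \cite{BFO,CLO,FLP,FO} have no Ricci counterpart. The restriction $n\geq3$ is necessary, since the two curvatures agree on surfaces.

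The idea of letting the cross section of a cone vary slowly with the scale, while keeping the Ricci curvature nonnegative, is due to Perelman \cite{Per} and to Colding and Naber \cite{CN1,CN2}. It was used in \cite{CN2} to produce limit spaces in which geodesics have no well defined angle. What we add is a motion of the cross section that respects $\kappa_\mu$ and along which convex functions can be carried. No result of those papers is used in the proofs.

The paper is arranged as follows. Section~\ref{sec:pre} collects geometric formulas, and Section~\ref{sec:meth} recalls the problem and the method. Section~\ref{sec:turn} contains the local construction. In Section~\ref{sec:an} we prove the main theorem and its versions for Armijo's rule. The four examples are built in Section~\ref{sec:ex}, and Section~\ref{sec:fin} lists what remains open.

\section{Preliminaries on Riemannian geometry}\label{sec:pre}
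This section fixes notation and records standard formulas, for which see \cite{Pet}. Throughout, $(M,g)$ is complete and connected, of dimension $n\geq3$. All metrics and functions are $C^\infty$, and $\mu\in(0,1]$ is fixed.

We write $\Rm$, $K$ and $\Ric$ for the curvature tensor, the sectional curvature and the Ricci tensor, and we put
\[
\kappa_\mu(g)(p):=\min\{K(X,Y)+\mu K(X,Z):\ X,Y,Z\in T_pM\text{ orthonormal}\}.
\]
Summing over the ordered pairs $Y\neq Z$ in an orthonormal basis of $X^\perp$ gives
\begin{equation}\label{eq:ric}
\Ric\ \geq\ \frac{n-1}{1+\mu}\,\kappa_\mu(g)\,g .
\end{equation}

Consider a metric $dr^2+\bar g_r$, and let $S=\frac12\bar g_r^{-1}\partial_r\bar g_r$ be the shape operator of the level sets of $r$. For $w$ tangent to a level set and any function $P$,
\begin{equation}\label{eq:rad}
\begin{gathered}
\Rm(w,\partial_r)\partial_r=-(\partial_rS+S^2)w,\qquad \Hess P(\partial_r,\partial_r)=\partial_r^2P,\\
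\Hess P(\partial_r,w)=w(\partial_rP)-dP(Sw),\\
\Hess P(w,w)=\Hess_{\bar g_r}P(w,w)+\partial_rP\,\langle Sw,w\rangle .
\end{gathered}
\end{equation}
The other components of $\Rm$ are given by the Gauss and Codazzi equations.

A function is \emph{convex}, or \emph{quasi-convex}, if its restriction to every geodesic is. A vector function has one of these properties if all its components do. We shall verify quasi-convexity through the pointwise condition
\begin{equation}\label{eq:Q}
v\in T_pM\setminus\{0\},\quad df(v)=0\quad\Longrightarrow\quad\Hess f(v,v)>0 .
\end{equation}

\begin{lemma}\label{lem:qc}
The following statements hold:
\begin{itemize}
\item[i)] If \eqref{eq:Q} holds at every point, then $f$ is quasi-convex and has at most one critical point.
\item[ii)] Suppose that $G(p,f(p))\equiv0$, where $G=G(p,c)$ and $\partial_cG<0$. If $G(\cdot,f(p))$ has positive definite Hessian at $p$, then \eqref{eq:Q} holds at $p$.
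\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:Q}, $f$ has no interior maximum on a nonconstant geodesic segment, so it is quasi-convex. Two critical points would be strict local minima, and a segment joining them would carry an interior maximum. For item ii), differentiate the identity twice along a geodesic whose initial velocity $v$ satisfies $df(v)=0$. This gives $-\partial_cG\cdot\Hess f(v,v)=\Hess G(\cdot,f(p))(v,v)$.
\end{proof}

\section{The multicriteria problem and the method}\label{sec:meth}
In this section we recall the setting of \cite{BFO}.

Let $F=(f_1,\dots,f_m)$, and let $\preceq$ be the componentwise order of $\R^m$. A point $p$ is \emph{Pareto critical} for \eqref{eq:prob} if no $v\in T_pM$ has $df_i(v)<0$ for all $i$. The \emph{steepest descent direction} is
\[
v(p):=\argmin_{v\in T_pM}\Big\{\max_i df_i(v)+\tfrac12\|v\|^2\Big\}.
\]
The vector $-v(p)$ is a convex combination of the $\grad f_i(p)$, and it is nonzero when $p$ is not Pareto critical \cite{BFO}. In that case we set $u(p):=v(p)/\|v(p)\|$.

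\begin{method}[Steepest descent with Armijo's rule]\label{meth}
Fix $\beta\in(0,1)$ and $p^0\in M$. While $p^k$ is not Pareto critical, put $v^k=v(p^k)$, let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
\[
F(\exp_{p^k}(tv^k))\preceq F(p^k)+\beta t\,dF(v^k),
\]
and put $p^{k+1}=\exp_{p^k}(t_kv^k)$.
\end{method}

Let $U:=\{p:\ F(p)\preceq F(p^k)\text{ for all }k\}$. The convergence theorem of \cite{BFO} states that if $F$ is quasi-convex, $K\geq0$ and $U\neq\emptyset$, then $\{p^k\}$ converges to a Pareto critical point.

\begin{remark}
For $F=(f,\dots,f)$ the method is the gradient method for $f$, and $U$ contains every minimizer of $f$. So a scalar counterexample with minimizers is a counterexample for every $m$.
\end{remark}

\section{Turning the steepest descent geodesic}\label{sec:turn}
In this section we modify $g$ and $F$ in a small ball about $p$, so that the geodesic with initial velocity $u(p)$ leaves the ball in a chosen direction. We first construct a motion of the sphere of directions, then a model on $\R^n$, and finally insert the model into $M$.

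Let $\Sph$ be the unit sphere of $\R^n$, with its round metric $g_\Sph$. In the next two lemmas $\ell_1,\dots,\ell_m$ are linear forms on $\R^n$, and $c:[0,1]\to\Sph$ is a smooth curve with
\begin{equation}\label{eq:mono}
\ell_i(c'(s))\geq0,\qquad s\in[0,1],\quad i=1,\dots,m .
\end{equation}

\begin{lemma}\label{lem:flow}
For every $\eta>0$ there is a smooth family $W_s$, $s\in[0,1]$, of vector fields on $\Sph$ such that
\begin{itemize}
\item[i)] $W_s(c(s))=c'(s)$;
\item[ii)] $\ell_i(W_s)\geq-\eta$ on $\Sph$, for all $i$;
\item[iii)] $\langle\nabla_YW_s,Y\rangle+\mu\langle\nabla_ZW_s,Z\rangle\leq\eta$ for every orthonormal pair $Y,Z$ tangent to $\Sph$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda=1+\max|c'|$ and $A_s\theta=\langle\theta,c\rangle c'-\langle\theta,c'\rangle c$, where $c=c(s)$. The matrix $A_s$ is skew-symmetric, has norm at most $\Lambda$, and sends $c$ to $c'$. For $a,\rho\in(0,1)$ put
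\[
b=\frac{\mu a}{2\Lambda},\qquad D(\theta)=\sqrt{\rho^2+|\theta-c|^2},\qquad W_s(\theta)=\Big(\frac\rho D\Big)^bA_s\theta-a\grad D ,
\]
where the gradient is taken on $\Sph$. At $\theta=c$ we have $D=\rho$ and $\grad D=0$, which gives item i).

Note that $|\grad D|\leq1$ and $\rho\leq D\leq3$. By \eqref{eq:mono}, $\ell_i(A_s\theta)\geq-|\ell_i|\Lambda D$. Hence
\begin{equation}\label{eq:W1}
\ell_i(W_s)\geq-|\ell_i|\,(3\Lambda\rho^b+a).
\end{equation}
Along a unit speed great circle, $DD''+(D')^2=\langle\theta,c\rangle=1-|\theta-c|^2/2\geq1-D$. Since $A_s$ is skew-symmetric, every unit tangent vector $Y$ satisfies
\[
\langle\nabla_YW_s,Y\rangle\leq\frac{b\Lambda}{D}-a\,\frac{1-dD(Y)^2}{D}+a .
\]
For an orthonormal pair, $(1-dD(Y)^2)+\mu(1-dD(Z)^2)\geq\mu(2-|\grad D|^2)\geq\mu$. So the left side of item iii) is at most $(2b\Lambda-\mu a)/D+2a=2a$. In view of \eqref{eq:W1}, it suffices to choose first $a$ and then $\rho$ small.
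\end{proof}

We use polar coordinates $x=r\theta$ on $\R^n$, and $\partial^j$ denotes Cartesian derivatives of order $j$.

\begin{lemma}\label{lem:model}
Let $R>0$. There is a constant $C$ such that, for every small $\delta>0$, there are a smooth field $J$ of invertible matrices and smooth functions $b_1,\dots,b_m$ on $\R^n$ with the following properties, where $\hat g:=J^TJ$.
\begin{itemize}
\item[i)] $J-I$ and the $b_i$ have compact support in $\{0<r<R\}$, and
\[
r^j|\partial^j(J-I)|+r^{j-1}|\partial^jb_i|\leq C\delta,\qquad j=0,1,2 .
\]
\item[ii)] $dr\circ J=dr$, and the field $N:=J^{-1}\partial_r$ has an integral curve that equals $r\mapsto rc(0)$ for small $r$ and $r\mapsto rc(1)$ for $r\geq R/2$.
\item[iii)] $\kappa_\mu(\hat g)\geq-C\delta$ and $\Hess_{\hat g}(\ell_i+b_i)\geq-C\delta\hat g$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix smooth nondecreasing functions $\zeta,\sigma:\R\to[0,1]$ such that
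\[
\begin{gathered}
\zeta=0\text{ on }(-\infty,-3],\qquad \zeta'>0\text{ on }(-3,0),\qquad\zeta=1\text{ on }[0,\infty),\\
\sigma=0\text{ on }(-\infty,-2],\qquad\sigma=1\text{ on }[-1,\infty).
\end{gathered}
\]
Fix a cutoff $\chi$ equal to $1$ on $[0,R/2]$ and supported in $[0,R)$, and let $L=4\max_i|\ell_i|+2$. Given $\delta\leq1/2$, let $\nu>0$ be a lower bound for $\delta\zeta$ and $\delta\zeta'$ on $[-2,-1]$. Take $W_s$ from Lemma~\ref{lem:flow} with $\eta=\nu/(4\max\sigma')$. The last parameter is a small $\lambda>0$. In this proof the constants in $O(\cdot)$ may depend on all the previous choices, but not on $\lambda$. Define
\[
t(r)=\lambda\log\frac{2r}R,\qquad \psi(r)=\delta\chi(r)\int_0^r\zeta\circ t,\qquad\varphi=r-\psi,\qquad\tau=\sigma\circ t .
\]
On $(0,\infty)\times\Sph$ let $N=\partial_r+\tau'W_{\tau}$. Let $JN=\partial_r$, and $Jw=(\varphi/r)w$ for $w$ tangent to the spheres. Let $b_i=\psi(r)(L-\ell_i(\theta))$. In Cartesian form,
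\[
J=I-\frac\psi r\,(I-\theta\theta^T)-\lambda\,\frac\varphi r\,\sigma'(t)\,W_\tau(\theta)\,\theta^T .
\]
For $j\leq2$ we have $r^{j-1}|\psi^{(j)}|\leq C\delta$, and $r^j\partial^j$ applied to the last term of $J$ is $O(\lambda)$. So item i) holds for small $\lambda$. By item i) of Lemma~\ref{lem:flow}, $r\mapsto rc(\tau(r))$ is an integral curve of $N$, and item ii) follows. On $\{r\geq R/2\}$, item iii) is a consequence of item i). We now show that on $\{r\leq R/2\}$ both quantities in item iii) are nonnegative.

In this region $\varphi'=1-\delta\zeta$ and $r\varphi''=-\lambda\delta\zeta'$. Both $\varphi'$ and $\varphi/r$ lie in $[1/2,1]$, and
\begin{equation}\label{eq:k}
r(2\varphi'\tau'+\varphi\tau'')=\lambda k+O(\lambda^2),\qquad k:=\Big(2\varphi'-\frac\varphi r\Big)\sigma',\qquad 0\leq k\eta\leq\frac\nu2 .
\end{equation}
Let $\phi_s$ be the flow of $W_s$. The map $(r,\theta)\mapsto(r,\phi_{\tau(r)}\theta)$ sends $\partial_r$ to $N$. After pulling back by it,
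\[
\hat g=dr^2+\varphi^2g_\tau,\qquad S=\frac{\varphi'}\varphi I+\tau'E_\tau,\qquad\text{where}\quad g_s=\phi_s^*g_\Sph,\quad E_s=\tfrac12g_s^{-1}\partial_sg_s .
\]
Each $g_s$ is a round metric, and $E_s$ is the pullback of the symmetric part of $\nabla W_s$.

\emph{Curvature.} If $t\notin[-2,-1]$, then $\hat g$ is locally a warped product. Its sectional curvatures lie between $-\varphi''/\varphi$ and $(1-\varphi'^2)/\varphi^2$, which are nonnegative. Let $t\in[-2,-1]$. By \eqref{eq:rad} and \eqref{eq:k},
\[
r\varphi\,\Rm(\cdot,\partial_r)\partial_r=\lambda B+O(\lambda^2),\qquad B:=\delta\zeta'I-kE_\tau .
\]
Item iii) of Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:B}
\langle BY,Y\rangle+\mu\langle BZ,Z\rangle\geq\nu/2\qquad\text{for orthonormal }Y,Z\perp\partial_r .
\end{equation}
For any orthonormal pair $X,Y$, write $X\wedge Y=\partial_r\wedge\xi_Y+\omega_Y$. Here $\xi_Y=dr(X)Y-dr(Y)X$, and $\omega_Y$ is the exterior product of the tangential parts of $X$ and $Y$. By the Gauss equation, tangential planes have curvature $(1-\varphi'^2+O(\lambda))/\varphi^2$, where $1-\varphi'^2\geq\nu$. By the Codazzi equation, the mixed components of $\Rm$ are $O(\lambda)/r^2$. Therefore
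\begin{equation}\label{eq:K}
r\varphi\,K(X,Y)\geq\lambda\langle B\xi_Y,\xi_Y\rangle+\nu|\omega_Y|^2-O(\lambda|\omega_Y|+\lambda^2).
\end{equation}
Now take an orthonormal triple $X,Y,Z$, and let $e=(1-dr(X)^2)^{1/2}$. Then $dr(Y)^2+dr(Z)^2\leq e^2$, and
\[
|\omega_Y|^2=e^2-dr(Y)^2,\qquad|\xi_Y|^2=1-|\omega_Y|^2,\qquad\langle\xi_Y,\xi_Z\rangle=dr(Y)\,dr(Z).
\]
Thus $|\omega_Y|^2+\mu|\omega_Z|^2\geq\mu e^2$, and $(\xi_Y,\xi_Z)$ is within $O(e)$ of an orthonormal pair perpendicular to $\partial_r$. From \eqref{eq:B} and \eqref{eq:K} we obtain
\[
r\varphi\,\big(K(X,Y)+\mu K(X,Z)\big)\geq\frac{\lambda\nu}2+\mu\nu e^2-O(\lambda e+\lambda^2)\geq\frac{\lambda\nu}2-O(\lambda^2),
\]
which is positive for small $\lambda$.

\emph{Convexity.} The pullback of $\ell_i+b_i$ is $P=\varphi\,l_\tau+L(r-\varphi)$, where $l_s=\ell_i\circ\phi_s$. We have $\Hess_{g_s}l_s=-l_sg_s$, and $\partial_sl_s\geq-\eta$ by item ii) of Lemma~\ref{lem:flow}. For a unit vector $w\perp\partial_r$, equations \eqref{eq:rad} and \eqref{eq:k} give
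\begin{align*}
r\Hess P(\partial_r,\partial_r)&=\lambda\big[\delta\zeta'(L-l_\tau)+k\,\partial_sl_s|_{s=\tau}\big]+O(\lambda^2),\\
r\Hess P(\partial_r,w)&=O(\lambda),\\
\varphi\Hess P(w,w)&=(1-\varphi')\big[L\varphi'-(1+\varphi')l_\tau\big]+O(\lambda).
\end{align*}
By the choice of $L$, both $L-l_\tau$ and $L\varphi'-(1+\varphi')l_\tau$ are at least $1$. If $t\notin[-2,-1]$, then $k$ and all the error terms vanish, so $\Hess P\geq0$. If $t\in[-2,-1]$, the first expression is at least $\lambda\nu/2-O(\lambda^2)$ and the third is at least $\nu-O(\lambda)$. The square of the second is $O(\lambda^2)$. Hence $\Hess P>0$ for small $\lambda$.
\end{proof}

\begin{definition}
Let $\varepsilon\in(0,1/2)$. A pair $(\tilde g,\tilde F)$ is an \emph{$\varepsilon$-perturbation} of $(g,F)$ on a set if, on that set and for all $i$,
\[
\begin{gathered}
(1-\varepsilon)g\leq\tilde g\leq(1+\varepsilon)g,\qquad|\tilde f_i-f_i|+\|d\tilde f_i-df_i\|\leq\varepsilon,\\
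\kappa_\mu(\tilde g)\geq\kappa_\mu(g)-\varepsilon,\qquad\Ric_{\tilde g}\geq\Ric_g-\varepsilon g,\qquad\Hess_{\tilde g}\tilde f_i\geq\Hess_gf_i-\varepsilon g .
\end{gathered}
\]
\end{definition}

\begin{proposition}\label{pr:local}
Let $m<n$, let $p$ be a point that is not Pareto critical, and let $w\in T_pM$ be a unit vector with
\begin{equation}\label{eq:cond}
dF(u(p))\preceq dF(w).
\end{equation}
Let $R>0$ be less than the injectivity radius at $p$, and let $\varepsilon\in(0,1/2)$. Then there is an $\varepsilon$-perturbation $(\tilde g,\tilde F)$, equal to $(g,F)$ outside a compact subset of $B(p,R)\setminus\{p\}$, such that
\begin{itemize}
\item[i)] the $\tilde g$-geodesic with initial velocity $u(p)$ has, at time $R$, the same position and velocity as the $g$-geodesic with initial velocity $w$;
\item[ii)] every unit speed $\tilde g$-geodesic that enters $B(p,R)$ orthogonally to the boundary reaches $p$ after time $R$.
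\end{itemize}
\end{proposition}
\begin{proof}
We work in normal coordinates at $p$, and put $u=u(p)$ and $\ell_i=df_i(p)$. We may assume that $w\neq u$. The span $V$ of the gradients is a proper subspace containing $u$. Write $w=w_V+a\,e$, with $w_V\in V$, $a\geq0$ and $e\perp V$ a unit vector. The affine plane through $u$ with directions $w_V-u$ and $e$ meets $\Sph$ in a circle. Let $c$ be its arc from $u$ to $w$ on the side of $e$. The projection of $c$ to $V$ moves monotonically along the segment from $u$ to $w_V$, so \eqref{eq:cond} implies \eqref{eq:mono}. With $J$ and $b_i$ from Lemma~\ref{lem:model}, set
\[
\tilde g=J^TgJ,\qquad\tilde f_i=f_i+b_i .
\]
By the Gauss lemma, $\tilde g(N,\cdot)=g(\partial_r,J\,\cdot)=dr$. So $N$ is the $\tilde g$-gradient of $r$ and has unit length, and its integral curves are geodesics parametrized by $r$. Items i) and ii) follow.

It remains to see that $(\tilde g,\tilde F)$ is an $\varepsilon$-perturbation for small $\delta$. The constants in $O(\cdot)$ are now independent of $\delta$ and of the point of the ball. The first two requirements follow from item i) of Lemma~\ref{lem:model}. For the others, consider
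\[
y=(g-I,\ r\partial g,\ r^2\partial^2g)=O(r^2),\qquad z=(J-I,\ r\partial J,\ r^2\partial^2J)=O(\delta).
\]
In the coordinate formula for the curvature, each term is linear in the second derivatives of the metric or quadratic in the first. Hence $r^2\Rm_{\tilde g}=\mathcal R(y,z)$ for a fixed smooth function $\mathcal R$ with $\mathcal R(0,0)=0$. Integrating its mixed second derivative gives
\begin{equation}\label{eq:mixed}
\mathcal R(y,z)=\mathcal R(y,0)+\mathcal R(0,z)+O(|y||z|),
\end{equation}
that is, $\Rm_{\tilde g}=\Rm_g+\Rm_{\hat g}+O(\delta)$. A $\tilde g$-orthonormal triple is within $O(\delta)$ of a $g$-orthonormal one, and within $O(r^2)$ of a $\hat g$-orthonormal one. Since $\Rm_g=O(1)$ and $\Rm_{\hat g}=O(\delta/r^2)$, we conclude that
\[
\kappa_\mu(\tilde g)\geq\kappa_\mu(g)+\kappa_\mu(\hat g)-O(\delta)\geq\kappa_\mu(g)-O(\delta).
\]
The argument for \eqref{eq:mixed} also gives $\Ric_{\tilde g}=\Ric_g+\Ric_{\hat g}+O(\delta)$, and $\Ric_{\hat g}\geq-O(\delta)$ by \eqref{eq:ric}.

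Finally, $r\Hess_{\tilde g}\tilde f_i$ is a smooth function, vanishing at $(0,0)$, of the two arguments
\[
(g-I,\ r\partial g,\ \partial f_i-\ell_i,\ r\partial^2f_i)=O(r),\qquad(J-I,\ r\partial J,\ \partial b_i,\ r\partial^2b_i)=O(\delta).
\]
As in \eqref{eq:mixed}, we get $\Hess_{\tilde g}\tilde f_i=\Hess_gf_i+\Hess_{\hat g}(\ell_i+b_i)+O(\delta)$. Item iii) of Lemma~\ref{lem:model} completes the proof.
\end{proof}

\begin{remark}\label{re:nec}
For $m=1$ every unit vector satisfies \eqref{eq:cond}, including the direction of steepest ascent. For $m>1$ the condition cannot be omitted. Indeed, if the $f_i$ have positive definite Hessians, then $\tilde F$ is convex for small $\varepsilon$. Item i) then gives $F(p)+R\,dF(u(p))\preceq F(\exp_p(Rw))$, and letting $R\to0$ yields \eqref{eq:cond}.
\end{remark}

\section{Analysis of the generated sequences}\label{sec:an}
In this section we apply Proposition~\ref{pr:local} at every point of a sequence, first with prescribed steplengths and then with Armijo's rule.

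\subsection{Prescribed steplengths}
\begin{definition}
A sequence $\{p^k\}$ of distinct points is \emph{admissible} if there are unit speed minimal segments $\gamma_k$ from $p^k$ to $p^{k+1}$ such that each compact set meets only finitely many of them, and $\gamma_k$ contains no $p^j$ other than its endpoints. We write $s_k:=d(p^k,p^{k+1})$.
\end{definition}

\begin{remark}\label{re:adm}
Suppose that $p^k\to\infty$ and $\{s_k\}$ is bounded. If one convex function decreases strictly along the sequence and another increases strictly, then the sequence is admissible. The first function keeps $p^j$ off $\gamma_k$ for $j<k$, and the second does so for $j>k+1$.
\end{remark}

\begin{theorem}\label{th:main}
Let $m<n$, and let $\{p^k\}$ be an admissible sequence of points that are not Pareto critical. If $m>1$, assume that $dF(u(p^k))\preceq dF(\gamma_k'(0))$ for all $k$. Let $B_k$ be any sufficiently small closed balls centered at the $p^k$, and let $\varepsilon_k\in(0,1/2)$. Then there are a complete metric $\tilde g$ and a function $\tilde F$ such that
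\begin{itemize}
\item[i)] $(\tilde g,\tilde F)=(g,F)$ outside $\bigcup B_k$ and near each $p^k$, so that $v(p^k)$ is unchanged;
\item[ii)] $(\tilde g,\tilde F)$ is an $\varepsilon_k$-perturbation of $(g,F)$ on $B_k$;
\item[iii)] $\exp^{\tilde g}_{p^k}\big(s_k\,u(p^k)\big)=p^{k+1}$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
By admissibility, if the radii $R_k$ are small, then the $B_k$ are pairwise disjoint normal balls, they form a locally finite family, and $B_k$ meets no segment except $\gamma_{k-1}$ and $\gamma_k$. These two segments are minimal, so each meets $B_k$ in a single radius. Apply Proposition~\ref{pr:local} in every $B_k$, with $w=\gamma_k'(0)$. The resulting metric is complete because $\tilde g\geq g/2$.

The $\tilde g$-geodesic with initial velocity $u(p^k)$ joins $\gamma_k$ at time $R_k$. It follows $\gamma_k$ until time $s_k-R_{k+1}$, when it enters $B_{k+1}$ orthogonally. Therefore it reaches $p^{k+1}$ at time $s_k$.
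\end{proof}

Since each $B_k$ is compact, the $\varepsilon_k$ can be chosen so as to preserve the positivity of $\kappa_\mu$, of $\Ric$ or of $\Hess f_i$ on the balls. We always choose them in this way.

\subsection{Armijo's rule}
For $m=1$ and $t_k\leq1$, Armijo's rule forces the objective to decrease by at least $\beta s_k^2$. The next result is a converse: for quasi-convex objectives, the rule imposes nothing more.

\begin{proposition}\label{pr:qc}
Let $h:M\to\R$ have positive definite Hessian, and let $\{p^k\}$ be an admissible sequence with $h(p^{k+1})\leq h(p^k)-\beta s_k^2$ for all $k$. Let $(\tilde g,\tilde h)$ be given by Theorem~\ref{th:main}. Then there is a function $f$, equal to $h$ at each $p^k$ and outside $\bigcup B_k$, which satisfies \eqref{eq:Q} everywhere with respect to $\tilde g$, and for which Method~\ref{meth} generates $\{p^k\}$.
\end{proposition}
\begin{proof}
No $p^k$ minimizes $h$, so none is critical and Theorem~\ref{th:main} applies. We only have to adjust the length of the gradient at $p^k$. Let $c_k=h(p^k)$, and let $\chi_k:M\to[0,1]$ be supported in $B_k$ and equal to $1$ near $p^k$. Choose a compactly supported $\xi_k:\R\to\R$ with
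\[
\xi_k'<1,\qquad\xi_k(c_k)=0,\qquad\xi_k'(c_k)=1-\|\grad h(p^k)\|/s_k .
\]
These properties persist when $\xi_k(c)$ is replaced by $a\,\xi_k(c_k+(c-c_k)/a)$, $a>0$. So we may assume that $\sup|\xi_k|$ is so small that $\Hess_{\tilde g}(\tilde h+\xi_k(c)\chi_k)>0$ for every $c$. The function
\[
G(p,c)=\tilde h(p)+\sum_k\xi_k(c)\chi_k(p)-c
\]
has $\partial_cG<0$, and $G(p,f(p))=0$ defines a smooth function $f$ on $M$. It satisfies \eqref{eq:Q} by Lemma~\ref{lem:qc}. Moreover $f(p^k)=c_k$, and $df=dh/(1-\xi_k'(c_k))$ at $p^k$. Thus $-\grad f(p^k)=s_ku(p^k)$. The trial step $t=1$ leads to $p^{k+1}$, and it is accepted because $c_{k+1}\leq c_k-\beta s_k^2$.
\end{proof}

For convex objectives we use the following criterion.

\begin{proposition}\label{pr:cvx}
Let $f$ be a convex function that has minimizers, let $\beta_0\in(0,1)$, and let $\Gamma:[0,\infty)\to M$ be a unit speed curve tending to infinity. Assume that, along $\Gamma$,
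\begin{itemize}
\item[i)] $\Hess f$ is positive definite and its norm tends to $0$;
\item[ii)] $(f\circ\Gamma)'\leq-\beta_0\|\grad f\|<0$;
\item[iii)] some convex function on $M$ is strictly increasing.
\end{itemize}
Then for all $\beta\in(0,\beta_0)$ and $\varepsilon\in(0,1/2)$ there is an $\varepsilon$-perturbation $(\tilde g,\tilde f)$ such that $\tilde f$ is convex, has minimizers, and Method~\ref{meth} generates a sequence tending to infinity. If $\kappa_\mu(g)>0$, then we can have $\kappa_\mu(\tilde g)>0$.
\end{proposition}
\begin{proof}
Discard an initial arc, so that $\|\Hess f\|\leq1-\beta/\beta_0$ on $\Gamma$. Let $p^0=\Gamma(0)$, and let $p^{k+1}$ be the first point of $\Gamma$ after $p^k$ at distance $s_k:=\|\grad f(p^k)\|$ from it. The arc between them has length at least $s_k$. On its initial part of length $s_k$ we have $\|\grad f\|\geq\beta s_k/\beta_0$. By item ii),
\begin{equation}\label{eq:dec}
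f(p^{k+1})\leq f(p^k)-\beta s_k^2 .
\end{equation}
In particular $s_k\to0$. Since $\|\grad f\|$ is bounded away from zero on compact arcs of $\Gamma$, it follows that $p^k\to\infty$. The sequence is admissible by Remark~\ref{re:adm}.

Apply Theorem~\ref{th:main} with balls on which $\Hess f>0$ and $f>\min f$. Then $\tilde f$ is convex. The minimizers of $f$ remain critical points, so they minimize $\tilde f$. The trial step $t=1$ from $p^k$ leads to $p^{k+1}$, and it is accepted by \eqref{eq:dec}.
\end{proof}

\section{Examples}\label{sec:ex}
In this section we prove statements a)--d) of the Introduction. The first two examples start from the same manifold. Let $g_0$ be the Euclidean metric of $\R^n$, let $0<a\leq1/4$, and put
\[
q(x)=\sqrt{1+|x|^2},\qquad g=g_0+a^2dq^2,\qquad h(x)=x_1+aq(x).
\]
The metric $g$ is that of the convex graph of $aq$. So $K>0$, and $g_0\leq g\leq(1+a^2)g_0$. With primes denoting Euclidean derivatives,
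\[
\Hess_gq=\frac{q''}{1+a^2|q'|^2}>0,\qquad\Hess_gh=a(1-a\,\partial_1q)\Hess_gq>0 .
\]
By taking $a$ and the $\varepsilon_k$ small, the metrics of Theorems~\ref{th:up} and~\ref{th:qc} can be made uniformly as close to $g_0$ as we wish.

\subsection{A gradient method that goes uphill}
\begin{theorem}\label{th:up}
Let $s_k>0$ and $\sum s_k=\infty$. There are a complete metric on $\R^n$ with $\kappa_\mu>0$, a $1$-Lipschitz function $f$ with positive definite Hessian and a unique minimizer, and a point $p^0$, such that the sequence
\[
p^{k+1}=\exp_{p^k}\Big(-s_k\frac{\grad f(p^k)}{\|\grad f(p^k)\|}\Big)
\]
has $f(p^k)$ strictly increasing to $+\infty$.
\end{theorem}
\begin{proof}
By rotational symmetry, the positive $x_1$-axis is a minimal geodesic of $g$. Place the $p^k$ on it in increasing order, with $p^0\neq0$ and $d(p^k,p^{k+1})=s_k$. This sequence is admissible. Apply Theorem~\ref{th:main} to $q$, with balls that avoid the origin, and let $f=\tilde q$. Since $\|\grad q\|<1$, the function $f$ is $1$-Lipschitz if the $\varepsilon_k$ are small.
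\end{proof}

\begin{remark}
If $K\geq0$ and also $\sum s_k^2<\infty$, the same iteration converges to the minimizer \cite{FO}. The proof above also applies to $p^{k+1}=\exp_{p^k}(-t_k\grad f(p^k))$ with $\sum t_k=\infty$, because $\|\grad q\|$ increases along the axis.
\end{remark}

\subsection{A quasi-convex objective and positive Ricci curvature}
\begin{theorem}\label{th:qc}
Let $\beta\in(0,1)$. There are a complete metric on $\R^n$ with $\kappa_\mu>0$ and a quasi-convex function $f$, whose only critical point is a nondegenerate global minimizer, such that Method~\ref{meth} generates a sequence with $p^k\to\infty$ and $\lim f(p^k)>\min f$.
\end{theorem}
\begin{proof}
Since $\partial_1h\geq1-a$, for each $k\geq1$ there is a unique $y_k$ such that
\[
p^k=(y_k,\log k,0,\dots,0)\qquad\text{satisfies}\qquad h(p^k)=2+k^{-1/2}.
\]
The $y_k$ decrease to $-\infty$, so $q(p^k)$ is eventually increasing. From
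\[
|y_{k+1}-y_k|\leq h(p^k)-h(p^{k+1})+a|p^{k+1}-p^k|
\]
we get $s_k=O(1/k)$, whereas $h(p^k)-h(p^{k+1})\sim\frac12k^{-3/2}$. By Remark~\ref{re:adm}, a tail of this sequence satisfies the hypotheses of Proposition~\ref{pr:qc}. Let $f$ be the function it provides, with the balls $B_k$ contained in $\{h>2\}$.

To create a minimizer, take a smooth nonincreasing function $\alpha$ with $\alpha=2$ on $(-\infty,1]$ and $\alpha=0$ on $[2,\infty)$. Define $f_0(x)$ as the unique solution $c$ of
\[
h(x)+\alpha(c)(q(x)-1)-c=0 .
\]
Then $f_0=h$ on $\{h\geq2\}$, and by Lemma~\ref{lem:qc} the function $f_0$ satisfies \eqref{eq:Q} with respect to $g$. Replace $f$ by $f_0$ on $\{h<2\}$, where the metric has not been changed. The new $f$ is smooth and satisfies \eqref{eq:Q} everywhere.

The set $\{f_0\leq1\}=\{h+2(q-1)\leq1\}$ is compact and contains the origin, where $f_0=a$. Hence $f$ has a local minimizer with value at most $a$. By \eqref{eq:Q} it is nondegenerate. By Lemma~\ref{lem:qc} it is the only critical point, and a strict local minimizer of a quasi-convex function is global. Finally, $f(p^k)\to2>a$.
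\end{proof}

\subsection{A convex objective and Ricci curvature bounded below}
\begin{theorem}\label{th:hyp}
Let $\beta\in(0,1)$. There are a complete metric on $\R^n$ with $\kappa_\mu\geq-3$ and $\Ric\geq-n$, and a convex function that has minimizers, for which Method~\ref{meth} generates a sequence tending to infinity.
\end{theorem}
\begin{proof}
We start from the hyperbolic metric $g=g_0/x_n^2$ on $\{x_n>0\}$. Choose an even integer $j$ with $\beta_0:=(j-1)/(j+1)>\beta$, and let $f=x_1^j/x_n$. The functions $A=1/x_n$ and $B=x_1/x_n$ are linear in the hyperboloid model, so $\Hess A=Ag$ and $\Hess B=Bg$. Since $f=B^j/A^{j-1}$ is homogeneous of degree one in $(A,B)$,
\[
\Hess f=fg+j(j-1)x_1^{j-2}x_n^{-1}\,dx_1^2 .
\]
So $f$ is convex, and it attains its minimum on $\{x_1=0\}$. Let $\Gamma$ run with unit speed along the half-line $\{(\sqrt j\,y,0,\dots,0,y):0<y\leq1\}$, as $y\to0$. Along $\Gamma$ we have $f\to0$ and
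\[
(f\circ\Gamma)'=-\frac{j-1}{\sqrt{j+1}}\,f,\qquad\|\grad f\|=\sqrt{j+1}\,f,\qquad fg\leq\Hess f\leq jfg .
\]
The convex function $A$ increases along $\Gamma$. Proposition~\ref{pr:cvx}, with small $\varepsilon$, gives the result.
\end{proof}

\subsection{A convex objective and positive Ricci curvature}
The last example reproduces the previous one inside a slightly negatively curved wedge of a manifold with $\kappa_\mu>0$.

\begin{theorem}\label{th:cvx}
There is $\beta_0=\beta_0(n,\mu)>0$ with the following property. For every $\beta\in(0,\beta_0)$ there are a complete metric on $\R^n$ with $\kappa_\mu>0$, and a convex function that has minimizers, for which Method~\ref{meth} generates a sequence tending to infinity.
\end{theorem}
\begin{proof}
We construct a manifold, a function and a curve as in Proposition~\ref{pr:cvx}.

\emph{The manifold.} Let $(r,\theta)$ be polar coordinates in the plane of $w=(w_1,w_2)$. Put $\Omega=\{0<\theta<3\pi/4\}$ and $\theta_j=j\pi/24$. Fix a smooth function $W_0(\theta)$, supported in $(0,\theta_5)$, which equals $\theta-\theta_1$ on $[\theta_1,\theta_4]$ and is nonnegative for $\theta\geq\theta_1$. For small $\lambda>0$ let $W=\lambda W_0$, and give $\Omega$ the metric
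\[
g_W=dr^2+(r\,d\theta-W\,dr)^2 .
\]
It has the orthonormal frame $e_1=\partial_r+(W/r)\partial_\theta$, $e_2=\partial_\theta/r$, with $\nabla_{e_1}e_1=0$ and $\nabla_{e_2}e_1=(1+W')e_2/r$. Its curvature is $O(\lambda)/r^2$. In this frame the Hessian of a function $P$ has the entries
\begin{equation}\label{eq:frame}
H_{11}=e_1e_1P,\qquad H_{12}=e_1e_2P,\qquad H_{22}=e_2e_2P+\frac{1+W'}r\,e_1P .
\end{equation}

Let $\Phi=(w_2(w_1+w_2))^{1/4}$. Its Euclidean Hessian is negative definite, and $d\Phi$ is positive on every vector whose direction lies in the sector $\Omega$. Let $\Omega'$ be the set where $\theta\in\operatorname{supp}W_0$; outside it, $g_W$ is Euclidean. By homogeneity and compactness, for small $\lambda$ we have
\begin{equation}\label{eq:Phi}
-\Hess\Phi\geq c\,\Phi r^{-2}g_W,\qquad\|\grad\Phi\|\leq C\Phi/r,\qquad e_1\Phi>0\qquad\text{on }\Omega'.
\end{equation}
Here and below, $c$ and $C$ are positive constants independent of $\lambda$. In the Riemannian product $\Omega\times\R^{n-1}$ consider
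\[
M=\{(w,y):\ Q=0\},\qquad Q:=2+|y|^2-\Phi(w).
\]
The coordinates $(\theta,y)$ show that $M$ is diffeomorphic to $\R^n$. It is closed in $\R^{n+1}$, and $g_W$ is uniformly equivalent to the Euclidean metric, so $M$ is complete. On $M$ we have $r>1$ and $\Phi\leq Cr^2$. The second fundamental form $\Hess Q/\|\grad Q\|$ is positive definite, so $K>0$ at the points with $w\notin\Omega'$.

At the points with $w\in\Omega'$ we have $\|\grad Q\|^2\leq C\Phi$. For orthonormal tangent vectors $X,Y$ put $\pi_Y=\langle X\wedge Y,e_1\wedge e_2\rangle^2$. The eigenvalues of $\Hess Q$ are $2$ in the $y$ directions and at least $c\Phi/r^2$ in the $w$ directions. The Gauss equation therefore gives
\[
r^2K(X,Y)\geq c(1-\pi_Y)-C\lambda .
\]
For an orthonormal triple the bivectors $X\wedge Y$ and $X\wedge Z$ are orthonormal, so $\pi_Y+\pi_Z\leq1$. Hence $r^2\kappa_\mu\geq c\mu-2C\lambda$. We fix $\lambda$ so small that this is positive and $1+W'>0$.

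\emph{The function.} For $P=P(w)$ we have, on vectors tangent to $M$,
\begin{equation}\label{eq:restr}
\Hess_MP=\Hess P+\frac{\langle\grad P,\grad\Phi\rangle}{\|\grad Q\|^2}\Hess Q .
\end{equation}
So it suffices to check that $\Hess P\geq0$ and $\langle\grad P,\grad\Phi\rangle\geq0$. Both hold for $P=r$, which is thus convex on $M$. For $\theta_1\leq\theta\leq\theta_5$ the directions of $e_1$ and $e_2$ lie in the sector, so there the second condition follows from $e_1P\geq0$ and $e_2P\geq0$.

Let $\Psi(x)=e^{-1/x}$ for $x>0$ and $\Psi(x)=0$ for $x\leq0$. Put
\[
x=(\theta-\theta_1)r^{-\lambda},\qquad\rho=r^{1+\lambda},\qquad P_1=\rho\,\Psi(x).
\]
For $\theta_1<\theta\leq\theta_4$ and $r>1$ we have $g_W=dr^2+\rho^2dx^2$ and $0<x<1/2$, so that $\Psi''(x)>0$. In this region
\begin{equation}\label{eq:P1}
e_1P_1=\rho'\Psi>0,\qquad e_2P_1=\Psi'>0,\qquad\Hess P_1=\operatorname{diag}\Big(\rho''\Psi,\ \frac{\Psi''+\rho'^2\Psi}\rho\Big)>0 .
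\end{equation}

A second function will absorb the cutoff of $P_1$. Let $\omega\geq0$ be smooth, supported in $[\theta_2,\pi/4)$, and positive and nondecreasing on $(\theta_2,\theta_5]$. Put
\[
G(\theta)=\int_0^\theta\sin(\theta-s)\,\omega(s)\,ds,\qquad P_2=rG(\theta).
\]
Then $G''+G=\omega$. On $[\theta_2,\theta_5]$ we have $G\geq0$ and $G'\geq0$. There the monotonicity of $\omega$ gives $G\leq\omega$, so $G''\geq0$ as well. Moreover $e_1P_2=G+WG'$, $e_2P_2=G'$, and by \eqref{eq:frame}
\[
r\Hess P_2=G''\begin{pmatrix}W^2&W\\W&1\end{pmatrix}+(1+W')\begin{pmatrix}WG'&0\\0&G+WG'\end{pmatrix}.
\]
Thus $P_2$ satisfies both conditions for $\theta\leq\theta_5$. On $[\theta_3,\theta_4]$ the quantities $e_1P_2$, $e_2P_2$ and $r\Hess P_2$ have positive lower bounds. For $\theta\geq\theta_5$ the metric is Euclidean and $r\Hess P_2=\operatorname{diag}(0,\omega)$. The gradient $\int_0^\theta(-\sin s,\cos s)\,\omega(s)\,ds$ has its direction in the sector, so both conditions hold there too.

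Let $\chi(\theta)$ be a cutoff equal to $1$ for $\theta\leq\theta_3$ and to $0$ for $\theta\geq\theta_4$, and define
\[
f=\eta\,\chi P_1+P_2 .
\]
As $r\to\infty$, the function $\chi P_1$ and its derivatives decay faster than any power of $r$. So for small $\eta>0$ the two conditions hold for $f$ on $[\theta_3,\theta_4]$, by the lower bounds for $P_2$. Elsewhere they hold for each summand. Therefore $f$ is convex on $M$. It is nonnegative and vanishes for $\theta\leq\theta_1$.

\emph{The curve.} Fix a unit vector $y^0\in\R^{n-1}$, and let $\Gamma$ be the curve $\theta=\theta_2$, $y=\sqrt{\Phi-2}\,y^0$, with $r$ large and increasing. Along $\Gamma$ the function $P_2$ vanishes to infinite order. By \eqref{eq:restr} and \eqref{eq:P1}, $\Hess_Mf$ is positive definite there and tends to $0$. Put $W_*=W(\theta_2)\in(0,1)$. As $r\to\infty$,
\[
\frac{e_1f}{e_2f}=\rho'x^2\to0,\qquad\Big\|\frac{d\Gamma}{dr}\Big\|\to\sqrt{1+W_*^2},
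\]
while $d(f\circ\Gamma)/dr=e_1f-W_*e_2f$. The gradient of $f$ on $M$ is no longer than its ambient gradient. Hence, after discarding an initial arc and passing to arc length, item ii) of Proposition~\ref{pr:cvx} holds with $\beta_0=W_*/2$. Item iii) holds for the function $r$, and the theorem follows.
\end{proof}

\section{Final remarks}\label{sec:fin}
We have shown that in dimension at least three a lower bound on the Ricci curvature, or on any $\kappa_\mu$ with $\mu>0$, puts no restriction on the direction of a steepest descent step beyond the one imposed by convexity. The full convergence theorem of \cite{BFO}, which is the case $\mu=0$, fails for every $\mu>0$. In agreement with \cite{FLP}, the sectional curvature in Theorems~\ref{th:qc}--\ref{th:cvx} is unbounded below.

Our construction preserves lower bounds only. It says nothing about objectives with a globally Lipschitz gradient, which are not assumed in \cite{BFO}, or about two-sided bounds on the Ricci tensor. We also do not know whether Theorem~\ref{th:cvx} holds for $\beta$ close to $1$.

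\end{document}
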